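# Edges as Resistors: Efficiency Bounds for the Gaussian Spatially Varying Coefficient Model with Jump Discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatially varying coefficient model of Zhu, Fan and Kong, coefficient images jump across edges while subject-level fields are continuous. We ask how much information this difference carries. We assume $n$ Gaussian images on a regular grid of $N_D$ voxels, fixed Lipschitz regions, and subject fields of locally Matérn type with spectral decay $|\xi|^{-2s}$. To first order, the Fisher information is then a weighted integral of squared jumps over the edges.

For piecewise constant coefficients, the efficient variance of a contrast between regions has order $n^{-1}N_D^{-1+1/(2s)}$. For one covariate, its constant is given by an effective resistance in the network of regions. If a coefficient image shares no edge area with the others, collinearity costs its contrasts nothing. A suitably tuned three-stage procedure attains the bound without knowing the edges, the covariance or $s$, provided that $n\gg\log N_D$ and the jumps greatly exceed $\sqrt{\log N_D/n}$.

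For sufficiently smooth pieces, a known smooth edge, known covariance and $n$ at most polynomial in $N_D$, we find the exact asymptotic minimax risk for an average jump. Finally, for a randomly placed ball, generalized least squares with a well-conditioned diagonal plus $o(N_D^{q/(2s)})$ residual-based principal components has efficiency tending to zero in dimension $q$.

*Key Words:* Effective resistance; Fisher information; Functional principal component analysis; Infill asymptotics; Jumping surface model.

## 1 Introduction

This paper determines how accurately the regional effects in a spatially varying coefficient model (SVCM) can be estimated. Zhu, Fan and Kong (2014), hereafter ZFK, model a registered brain image as the sum of a covariate effect with jumps, a continuous subject-level field, and white noise. Their multiscale adaptive and sequential smoothing method (MASS), built on Polzehl and Spokoiny (2006), averages each least squares image within homogeneous regions. This removes the white noise but leaves the subject fields, so the variance stays of order $1/n$ however fine the grid is.

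Two questions follow. The first is whether this floor is real. It is real for smooth mean functions (Cai and Yuan, 2011). But a continuous field cannot imitate a jump, so the voxel pairs that MASS keeps apart may be the most informative ones. The second is whether such information can be used when the covariance is unknown and there are far fewer subjects than voxels.

Two lines of work bear on the first question. In imaging, later estimators include penalized methods (Chen et al., 2016) and spline methods (Yu et al., 2021), but we know of no efficiency bound for the model with jumps. In spatial statistics, it is classical that a regression coefficient can be estimated consistently from one field when its regressor lies outside the reproducing kernel space (Grenander, 1950; Parzen, 1961). Bolin and Wallin (2024) and Datta and Stein (2025) extend consistency theory to misspecified and confounded regressors. Castruccio (2026) obtains exact efficiency bounds for covariance parameters. Jumps over a smooth background have been fitted by partial splines (Shiau, Wahba and Johnson, 1986). Rischard et al. (2018) give finite-sample matrix formulas for Gaussian process estimates of average jumps along a known border.

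For the second question, the tool supplied by SVCM is functional principal component analysis (FPCA). Stein (2014) showed that low-rank covariances can approximate spatial likelihoods poorly. An older alternative is to estimate only the covariance of a few linear summaries (Rao, 1967).

Our contributions are as follows. All of them assume Gaussian errors and the locally Matérn covariance of Section 5, which need not be stationary or isotropic.

- We express the Fisher information as a surface integral, with an explicit constant.
- For piecewise constant images, we derive the efficiency bound from a resistor network and show when the variance inflation factor disappears.
- We attain this bound with unknown edges and covariance, under sample size and jump conditions of the type used by ZFK.
- For highly smooth pieces with a known smooth edge and known covariance, we show that dropping flatness changes only the constant, by a factor depending on $s$ alone.
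- For a randomly placed ball, we find the order of the number of principal components that generalized least squares needs.

Some ingredients have precedents. Nonlocal quadratic forms converge to integrals of squared jumps in Poliakovsky (2017). Shared boundary area governs covariances of hyperuniform random measures (Krishnapur and Yogeshwaran, 2024). Our first theorem is a statement of this kind for the inverse of a nonstationary covariance matrix on a bounded grid. The link between contrast variances and resistances is known in block designs (Tjur, 1991).

Section 2 gives the model, the procedure and the theorems. Section 3 contains examples, Section 4 a discussion, and Section 5 the assumptions. Proofs are in the supplement.

## 2 Efficient Estimation in SVCM

### 2.1 Model Setup

Let $\mathcal D\subset\mathbb R^q$, $q\ge2$, be a bounded domain. Its grid $\mathcal D_0=\mathcal D\cap m^{-1}\mathbb Z^q$ has $N_D\asymp m^q$ voxels. We observe
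$$y_i(d)=x_i^T\beta(d)+\eta_i(d)+\epsilon_i(d),\qquad i=1,\dots,n,\quad d\in\mathcal D_0,$$
where $x_i\in\mathbb R^p$ and $\Omega_n=n^{-1}\sum_i x_ix_i^T\to\Omega$. The noise has variance $\sigma^2(d)$. The field $\eta_i$ has covariance $\Sigma_\eta$. Near $d$ its spectrum behaves at high frequencies like a function $a(d,\xi)$, homogeneous of degree $-2s$ in $\xi$, with $s>q/2$. Let $\Sigma$ be the $N_D\times N_D$ covariance matrix of one image.

The field and the noise balance at the length scale
$$\ell=m^{-q/(2s)}.$$
Thus $\ell\to0$, $m\ell\to\infty$ and $\ell^{2s-1}\asymp N_D^{-1+1/(2s)}$.

Write $\Gamma$ for the union of the edges inside $\mathcal D$, $dA$ for surface area, $\nu(x)$ for a unit normal, and $[f]$ for the jump of $f$ in direction $\nu$. The *conductivity* of an edge point is
$$\gamma(x)=\frac{1}{2s\sin\{\pi/(2s)\}}\,\frac1{\sigma^2(x)}\left\{\frac{\sigma^2(x)}{a(x,\nu(x))}\right\}^{1/(2s)}.\tag{1}$$

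In the piecewise constant model, $\beta_j$ equals $\theta_{jl}$ on the region $\mathcal D_{j,l}$, and each $j$ has its own partition. Write $\beta=\beta_\theta$. For fixed $j$, regard the regions as nodes. Join two regions by a conductance $g_{kk'}$ equal to $\int\gamma\,dA$ over their common edge. The *effective resistance* between regions $l\ne l'$ is defined by
$$\frac1{R_{\rm eff}}=\min\Big\{\sum_{k<k'}g_{kk'}(u_k-u_{k'})^2:\ u_l-u_{l'}=1\Big\}.$$

### 2.2 Three-stage Estimation Procedure

Let $\chi(t)=\exp\{-1/(1-t^2)\}1(|t|<1)$. Let $\phi_1,\phi_2,\dots$ list the functions $\chi(|d-c|/\delta)$ with rational $c,\delta$ and support in $\mathcal D$. Let $\Psi_1,\Psi_2,\dots$ list the functions $\chi((\tau-c)/\delta)$ with rational $0<\delta<c$. Write $T^h_\Psi$ for the filter with Fourier multiplier $\Psi(h|\xi|)$. Write $f_m$ for the step function equal to $f(d)$ on the voxel centered at $d$.

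**Stage (I).** Compute the voxelwise least squares images $\hat\beta_j$ and the residual images $r_i$. For each $j$, link $d$ and $d'$ if
$$|d-d'|\le m^{-1}\log m\quad\text{and}\quad n\{\hat\beta_j(d)-\hat\beta_j(d')\}^2\le C_n.$$
The connected components are the estimated regions.

**Stage (II).** Let $\mathcal W$ be spanned by the images
$$\phi_k\quad\text{and}\quad T^h_{\Psi_{k'}}(\phi_k1_{\hat{\mathcal D}_{j,l}})_m,$$
for all estimated regions, all $k,k'\le J_n$, and all dyadic $h\in[1/m,1]$. Let the columns of $W$ be a basis of $\mathcal W$.

**Stage (III).** Put $\hat\Sigma_W=(n-p)^{-1}\sum_iW^Tr_ir_i^TW$. Using the estimated regions, let $\tilde\theta$ minimize
$$\sum_i(y_i-x_i^T\beta_\theta)^TW\hat\Sigma_W^{-1}W^T(y_i-x_i^T\beta_\theta).$$
Let $\hat{\mathcal I}_n$ be half the Hessian of this criterion.

### 2.3 Theoretical Results

We first study the information. Let $\mathcal F$ be the span of the functions $\phi1_G$, with $\phi$ smooth and $G$ a regular set as defined in Section 5. For $b\in\mathcal F^p$, the Fisher information about $\vartheta$ in the model $\beta+\vartheta b$ is $\mathcal I_n(b)=n\sum_{j,k}\Omega_{n,jk}\,b_j^T\Sigma^{-1}b_k$.

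**Theorem 1.** *Under (C1)–(C4),*
$$\frac{\mathcal I_n(b)}{n\ell^{1-2s}}\ \to\ Q(b):=\int_\Gamma\gamma\,[b]^T\Omega\,[b]\,dA.$$

*Remark 1.* Region volumes do not enter. Neither do the smooth leading components of $\eta$, since only its high-frequency behavior at the edges appears in (1).

We next consider piecewise constant images. Let $\mathcal I_n$ be the information matrix of $\theta$. Let $\theta^*$ be the oracle generalized least squares (GLS) estimator, which knows the regions and $\Sigma$ and has covariance $\mathcal I_n^{-1}$. Define
$$v_0=\inf\Big\{\operatorname{Var}\sum_kc_k\eta(d_k):\ \sum_kc_k=1\Big\},$$
where the infimum is over finite sets of points in $\mathcal D$ and real weights.

**Theorem 2.** *Under (C1)–(C5), for any $j$ and $l\neq l'$:*

*(i)* $\operatorname{Var}(\theta^*_{jl}-\theta^*_{jl'})=n^{-1}\ell^{2s-1}\{V+o(1)\}$, *where* $1/V=\min\{Q(\beta_\theta):\theta_{jl}-\theta_{jl'}=1\}$.

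*(ii) We have*
$$R_{\rm eff}/\Omega_{jj}\ \le\ V\ \le\ (\Omega^{-1})_{jj}R_{\rm eff}.$$
*The left bound is attained if the edges of $\beta_j$ meet those of the other images in a set of zero area. The right bound is attained if all partitions coincide.*

*(iii) We have $v_0>0$, and $n\operatorname{Cov}\{\beta_{\theta^*}(d),\beta_{\theta^*}(d')\}\to v_0\Omega^{-1}$ for all $d,d'\in\mathcal D$.*

*Remark 2.* These variances bound the minimax risk of every estimator from below, even over the set of $\theta$ allowed by (C6). That set contains arbitrarily large balls, and the minimax risk for a normal mean in a growing interval tends to the variance (Bickel, 1981).

*Remark 3.* By (i) and (iii), the error of order $n^{-1/2}$ is a single shift of each coefficient image. ZFK obtain the small-bandwidth limit $(\Omega^{-1})_{jj}\Sigma_\eta(d,d)/n$ for the variance of MASS. Its contrast between fixed interior points of two regions also has variance of order $1/n$, which exceeds (i) by a power of $N_D$.

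*Remark 4.* MASS treats each $\hat\beta_j$ separately. We have $\hat\beta_j\sim N(\beta_j,n^{-1}(\Omega_n^{-1})_{jj}\Sigma)$, independently of the residuals, whose law is free of $\beta$. By the case $p=1$ of the theorem, no procedure using only $\hat\beta_j$ and the residuals can improve on the constant $(\Omega^{-1})_{jj}R_{\rm eff}$. When edges are not shared, joint estimation therefore gains the whole variance inflation factor $\Omega_{jj}(\Omega^{-1})_{jj}$.

**Theorem 3.** *Under (C1)–(C6), Stage (I) recovers the voxels of all regions with probability tending to one. Moreover,*
$$\mathcal I_n^{1/2}(\tilde\theta-\theta^*)\to_P0,\qquad \mathcal I_n^{1/2}(\tilde\theta-\theta)\to^LN(0,I),\qquad \mathcal I_n^{-1/2}\hat{\mathcal I}_n\mathcal I_n^{-1/2}\to_PI.$$

*Remark 5.* Thus $\tilde\theta$ is efficient for levels and contrasts together, although their rates differ. Wald tests based on $\hat{\mathcal I}_n$ have the usual $\chi^2$ limits.

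We now turn to piecewise smooth images. Let $G$ be an open set with $C^\infty$ boundary $\Gamma$ and $\bar G\subset\mathcal D$. Let $\mathcal B_K$ contain all $\beta$ whose components have the form $g+g'1_G$ with $\|g\|_{C^K},\|g'\|_{C^K}\le1$. Let $k_s$ be the largest integer with $4k_s+1<2s$, and put
$$e_s=\prod_{k=1}^{k_s}\frac{\sin^2(k\pi/s)}{\sin^2\{(2k+1)\pi/(2s)\}}.$$

**Theorem 4.** *Assume (C1)–(C4) and $\log n=O(\log N_D)$. Let $G$ and the covariance be known, and let $\omega\in C^\infty(\Gamma)$ be nonzero. For every sufficiently large fixed $K$,*
$$\inf_T\sup_{\beta\in\mathcal B_K}E\Big(T-\int_\Gamma\omega[\beta_j]\,dA\Big)^2=\{1+o(1)\}\,\frac{\ell^{2s-1}}n\,\frac{(\Omega^{-1})_{jj}}{e_s}\int_\Gamma\frac{\omega^2}{\gamma}\,dA.$$

*Remark 6.* Over weights with $\int\omega\,dA=1$, the infimum of the last integral is $1/\int\gamma\,dA$, the resistance of the edge. So $e_s$ is the efficiency that remains when flatness is dropped. It equals $1$ exactly when $s\le5/2$, and $e_3=3/4$. The loss for $s>5/2$ comes from unknown jumps in the even normal derivatives.

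Finally, we ask whether Stages (II) and (III) could be replaced by GLS with a principal component covariance. Let all images have two regions: a ball $G_t$ of fixed radius centered at $t$, and its complement. Let $t$ be independent of the errors and uniform on an open set for which the balls stay in a compact subset of $\mathcal D$. The regions are given to the analyst. The *efficiency* of a GLS contrast is the oracle variance divided by its variance given $t$ and the residuals.

**Theorem 5.** *Assume (C1)–(C4). Consider GLS with working covariance $\Lambda+L$, where $\Lambda$ is positive diagonal and $L$ is positive semidefinite of rank at most $r=r_n$.*

*(i) Let $\Lambda$ and $L$ be any functions of the residual images, and let $\Lambda$ have condition number $O_P(1)$. If $r=o(N_D^{q/(2s)})$, the efficiency tends to zero in probability.*

*(ii) If $r/N_D^{q/(2s)}\to\infty$, the true noise variances and the $r$ leading components of the true matrix $\Sigma_\eta$ give efficiency tending to one.*

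*Remark 7.* The FPCA estimate of $\Sigma_\eta$ in ZFK has rank at most $n$, whatever its bandwidth. They do not use it for GLS. Part (i) shows that doing so would fail when $n\ll N_D^{q/(2s)}$ and the estimated noise variances have bounded ratios. Theorem 3 needs only $n\gg\log N_D$.

## 3 Examples

The numbers below are leading terms of the theorems, not simulation results.

Take the unit cube in $\mathbb R^3$, $m=100$, $\sigma=1$, $p=1$, $\Omega=1$, and covariance $(1+10u)e^{-10u}$ at distance $u$. Then $s=3$, $a=32000\pi$ on the unit sphere, and $\gamma\approx0.049$. For a centered ball of radius $1/4$, $R_{\rm eff}\approx26$. The efficient variance of the inside–outside contrast is about $2.6\times10^{-4}/n$. Comparing the center with a point at distance $0.4$ gives about $1.8/n$, even after all white noise is removed.

For three nested regions, resistances add: the core and the background have $R_{\rm eff}=1/g_{12}+1/g_{23}$. Regions that do not touch can therefore be compared at the fast rate, and the thickness of the shell between them plays no role beyond the two conductances.

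For the covariate distribution in the simulations of ZFK, the age variable has $\Omega_{33}=7/3$ and $(\Omega^{-1})_{33}=12$. If its edges are not shared, the gain in Remark 4 is a factor of $28$.

## 4 Discussion

In SVCM, the information about regional contrasts lies in a layer of width of order $\ell$ around the edges. Efficient estimation takes differences across this layer, whereas adaptive smoothing averages on one side of it.

The gain depends on the model's premise that the subject fields do not jump. Registration error or scanner blur would change the bound. Assumption (C4) also excludes fields of finite rank, including those simulated by ZFK. We have not treated jumps below the voxelwise detection level, or an unknown edge in Theorem 4.

## 5 Technical Conditions

A bounded Borel set $G\subset\mathbb R^q$ is *regular* if it lies between an open set with Lipschitz boundary and the closure of that set, and $\partial G\cap\partial\mathcal D$ has zero area.

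*Assumption C1.* $\mathcal D$ is a bounded, connected, open Lipschitz set. Both $n$ and $m$ tend to infinity. The covariates are nonrandom, $p$ is fixed, and $\Omega$ is positive definite.

*Assumption C2.* The $\eta_i$ are independent copies of a centered Gaussian field with continuous covariance on $\bar{\mathcal D}^2$. The $\epsilon_i(d)\sim N(0,\sigma^2(d))$ are independent of each other and of the fields. The function $\sigma$ is positive and continuous on $\bar{\mathcal D}$.

*Assumption C3.* For a bounded, possibly complex function $S$,
$$\Sigma_\eta(d,d')=(2\pi)^{-q}\int e^{\mathrm i(d-d')\cdot\xi}S(d,\xi)\,d\xi.$$
For $|\alpha|\le q+1$, we have $\partial_\xi^\alpha\{t^{2s}S(d,t\xi)\}\to\partial_\xi^\alpha a(d,\xi)$ as $t\to\infty$, uniformly on compact subsets of $\bar{\mathcal D}\times(\mathbb R^q\setminus\{0\})$. These limits are jointly continuous, and $a$ is positive and even in $\xi$.

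*Assumption C4.* Uniformly over finitely supported signed measures $\mu$ on $\mathcal D$,
$$\operatorname{Var}\int\eta\,d\mu\ \asymp\ \|\mu\|_{H^{-s}}^2=\int(1+|\xi|^2)^{-s}|\hat\mu(\xi)|^2d\xi.$$

*Assumption C5.* The partitions are finite and fixed. Each region is the intersection of $\mathcal D$ with a regular set, and its interior is a connected Lipschitz domain.

*Assumption C6.* We have $J_n\to\infty$, $J_n^2\log N_D=o(n)$ and $\log N_D=o(C_n)$. Two regions of the same image whose closures meet have levels differing by at least $\Delta_n$, where $C_n=o(n\Delta_n^2)$.

*Remark 8.* A Matérn field $Z$ of smoothness $s-q/2$ satisfies (C3) and (C4). So does $c(d)Z(\Phi(d))+\zeta(d)$, where $c$ is smooth and positive, $\Phi$ is a smooth diffeomorphism, and $\zeta$ is an independent Gaussian field with smooth covariance. This follows from the invariance of Sobolev spaces and classical pseudodifferential operators under smooth multipliers and changes of variables (Hörmander, 1985, Section 18.1).

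## Supplement: Proofs

For images on $\mathcal D_0$, put $\langle u,v\rangle_N=m^{-q}\sum_du(d)v(d)$, with norm $\|\cdot\|_N$. Define the dual norms
$$\|w\|_+^2=\langle w,\Sigma w\rangle_N,\qquad\|u\|_-^2=\langle u,\Sigma^{-1}u\rangle_N=\ell^{2s}u^T\Sigma^{-1}u.$$
Let $\mu_w=m^{-q}\sum_dw(d)\delta_d$. Assumptions (C2) and (C4), followed by duality, give
$$\|w\|_+^2\asymp\|w\|_N^2+\ell^{-2s}\|\mu_w\|_{H^{-s}}^2,\qquad\|u\|_-\le C\min\{\|u\|_N,\ \ell^s\|u\|_{H^s}\}.\tag{2}$$

The $\delta$-neighborhood of a Lipschitz boundary has volume $O(\delta)$. Hence, for $f\in\mathcal F$,
$$\|f(\cdot-z)-f\|_N^2\le C(|z|+m^{-1}),\qquad\|f_m-f\|_{L^1}\le\frac Cm,\qquad\int_{|\xi|>t}|\hat f|^2\le\frac Ct.\tag{3}$$
The last bound follows by averaging $\|f(\cdot-z)-f\|_{L^2}^2\le C|z|$ over $|z|\le1/t$.

The gradient of $f$ is the finite measure $Df=\nabla f\,dx+[f]\nu\,dA$, which gives no mass to $\partial\mathcal D$. At $A$-almost every point of a finite union of Lipschitz boundaries, those passing through the point have a common tangent plane (Ambrosio et al., 2000, Section 2.11).

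On $\Gamma\times(0,\infty)$ put
$$\lambda(x,\tau)=\sigma^2(x)+a(x,\nu(x))\tau^{-2s},\qquad d\varpi=dA\,d\varpi_0,\qquad d\varpi_0=\frac{d\tau}{\pi\tau^2}.$$
The substitution $u=\{a(x,\nu)/\sigma^2(x)\}^{1/(2s)}/\tau$ and the formula
$$\int_0^\infty\frac{u^{c-1}}{1+u^{2s}}\,du=\frac{\pi}{2s\sin\{c\pi/(2s)\}},\qquad0<c<2s,\tag{4}$$
show that $\int\lambda^{-1}d\varpi_0=\gamma(x)$.

A *symbol* is a function $b(d,\xi)$, $d\in\bar{\mathcal D}$, that vanishes for $\xi$ outside a fixed compact annulus and has $\|b\|=\max_{|\alpha|\le q+1}\sup|\partial^\alpha_\xi b|<\infty$. Put
$$T^h_bf(d)=(2\pi)^{-q}\int e^{\mathrm id\cdot\xi}\,b(d,h\xi)\hat f(\xi)\,d\xi,\qquad T_b=T_b^\ell.$$

**Lemma 1.** *Let $h\to0$ and $mh\to\infty$.*

*(i) For bounded, compactly supported $f$,*
$$\|T_b^hf\|_N^2\le C\|b\|^2\|f\|_\infty\min\{\|f\|_{L^1},\ h|Df|(\mathbb R^q)\}.$$

*(ii) If $b,b'$ are real, continuous and even in $\xi$, and $f,g\in\mathcal F$, then*
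$$h^{-1}\langle T_b^hf,T^h_{b'}g\rangle_N\to\int b(x,\tau\nu)\,b'(x,\tau\nu)\,[f][g]\,d\varpi.$$

*Proof.* Let $k_b(d,\cdot)$ and $\kappa(d,\cdot)$ be the inverse Fourier transforms of $b(d,\xi)$ and $-\mathrm i\xi|\xi|^{-2}b(d,\xi)$. Both are bounded by $C\|b\|(1+|z|)^{-q-1}$, and
$$T_b^hf(d)=\int k_b(d,z)f(d-hz)\,dz=h^{1-q}\int\kappa\Big(d,\frac{d-x}h\Big)\cdot Df(dx).$$
The first form bounds $\sup|T_b^hf|$ by $C\|b\|\|f\|_\infty$. The two forms bound $m^{-q}\sum_d|T^h_bf(d)|$ by $C\|b\|\|f\|_{L^1}$ and $C\|b\|h|Df|(\mathbb R^q)$, respectively. This proves (i).

The left side of (ii) equals $\int F_h\cdot Df$, where
$$F_h(x)=(mh)^{-q}\sum_{d\in\mathcal D_0}\kappa\Big(d,\frac{d-x}h\Big)T^h_{b'}g(d).$$
The $F_h$ are uniformly bounded. They tend to zero outside $\bar{\mathcal D}$. They also tend to zero at continuity points of $g$ in $\mathcal D$, because $\int k_{b'}\,dz=0$.

At almost every $x\in\Gamma$, $g(x+hz)$ converges boundedly, for almost all $z$, to a constant plus $[g](x)1(z\cdot\nu>0)$. Hence $T^h_{b'}g(x+hz)\to[g](x)Y(z\cdot\nu)$ locally uniformly, where
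$$Y(u)=\int_{z\cdot\nu<u}k_{b'}(x,z)\,dz=\frac1{2\pi}\int e^{\mathrm i\tau u}\,\frac{b'(x,\tau\nu)}{\mathrm i\tau}\,d\tau.\tag{5}$$
Now $F_h(x)$ is a Riemann sum of mesh $1/(mh)$, so
$$\nu\cdot F_h(x)\to[g]\int\nu\cdot\kappa(x,z)Y(z\cdot\nu)\,dz=\frac{[g]}{2\pi}\int_{\mathbb R}\frac{b(x,-\tau\nu)b'(x,\tau\nu)}{\tau^2}\,d\tau.$$
Dominated convergence gives (ii). ∎

**Lemma 2.** *Let $\Psi\in C_c^\infty(0,\infty)$, let $f\in\mathcal F$ have compact support in $\mathcal D$, and let $h/\ell\to t>0$. Let $w=T^h_\Psi g$, where $g$ is $f$ or $f_m$. With $b=\Psi(t|\xi|)$,*
$$\|w-T_bf\|_N+\|\Sigma w-T_{(\sigma^2+a)b}f\|_N=o(\ell^{1/2}).$$

*Proof.* The filter kernel is a Schwartz function, and $m$ is a power of $1/\ell$. So the sum of $|w|$ over grid points outside $\mathcal D$ is smaller than every power of $\ell$. Extend $\Sigma_\eta(d,d')$ to all $d'$ by (C3) and sum over the whole grid. Poisson summation gives $\Sigma w=T_{b_n}g+O(\ell)$ on $\mathcal D_0$, where
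$$b_n(d,\xi)=\Psi(h|\xi|/\ell)\Big\{\sigma^2(d)+\ell^{-2s}\sum_{k\in\mathbb Z^q}S(d,\xi/\ell+2\pi mk)\Big\}.$$
By (C3), $|\partial_\xi^\alpha S|\le C|\xi|^{-2s-|\alpha|}$ for large $\xi$. The terms with $k\neq0$ therefore have total symbol norm $O((m\ell)^{-2s})$, and $\|b_n-b_\infty\|\to0$ for $b_\infty=(\sigma^2+a)b$. Write
$$T_{b_n}g-T_{b_\infty}f=T_{b_n}(g-f)+T_{b_n-b_\infty}f.$$
By Lemma 1(i) and (3), the squared norms of these two terms are $O(1/m)=o(\ell)$ and $o(\ell)$. The same decomposition applies to $w-T_bf$. ∎

Let $\Theta$ be smooth, radial and radially nonincreasing, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For $R\ge2$ put $\Theta_R(\xi)=\Theta(\xi/R)-\Theta(R\xi)$.

**Lemma 3.** *For $0\le k\le k_s$, let $g_k\in\mathcal F$ satisfy $f_k:=(-\Delta)^kg_k\in\mathcal F$, with $g_k$ continuous if $k\ge1$. Put*
$$u=\sum_k\ell^{-2k}g_k,\qquad U(x,\tau)=\sum_k\tau^{-2k}[f_k](x).$$

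*(i)* $\limsup_n\ell^{-1/2}\|u-T_{\Theta_R}u\|_-\le C(R^{-1/2}+R^{2k_s+1/2-s})$.

*(ii)* $\ell^{-1}\|u\|_-^2\to\int U^2\lambda^{-1}d\varpi$.

*(iii) Suppose that $u=g_0$ is a linear combination of region indicators on $\mathcal D$, and that $\mathcal W$ is built from the true regions with $J_n\to\infty$. Then $\min_{w\in\mathcal W}\|u-\Sigma w\|_-=o(\ell^{1/2})$.*

*Proof.* (i) With $h=\ell/R$ and $H=R\ell$, we have
$$g_k-T_{\Theta_R}g_k=(g_k-T^h_\Theta g_k)+T^H_\Theta g_k.$$
The first term equals $h^{2k}\int\kappa_k(z)\{f_k(\cdot-hz)-f_k\}\,dz$, where $\hat\kappa_0=-\Theta$ and $\hat\kappa_k=(1-\Theta)|\xi|^{-2k}$ for $k\ge1$. A dyadic decomposition shows that $(1+|z|)\kappa_k$ is integrable. By (3) and Minkowski's inequality, this term has $\|\cdot\|_N\le Ch^{2k+1/2}$.

Summing the last bound of (3) over dyadic shells gives $\|T^H_\Theta g_k\|_{H^s}\le CH^{2k+1/2-s}$, because $4k+1<2s$. Apply (2) to each term.

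(ii), (iii) It suffices to consider subsequences along which a dyadic $h$ satisfies $h/\ell\to t\in[1,2]$. By mollification and Riemann sums, the products $\phi(x)\Psi(t\tau)$ from the lists of Section 2.2 span a dense subspace of $L^2(\lambda^2\varpi)$.

Fix $R$ and $\varepsilon$. Approximate each $\Theta_R\tau^{-2k}/\lambda$ by a finite sum $B_k=\sum c\,\phi(x)\Psi(t\tau)$, so closely that $B=\sum_kB_k[f_k]$ satisfies $\|\lambda B-\Theta_RU\|_{L^2(\varpi)}\le\varepsilon$. Let $w=\sum_k\sum c\,T^h_\Psi(\phi f_k)_m$ be the corresponding image. Lemmas 1 and 2 give
$$\ell^{-1}\|\Sigma w-T_{\Theta_R}u\|_N^2\to\|\lambda B-\Theta_RU\|^2_{L^2(\varpi)}\le\varepsilon^2,\qquad\ell^{-1}\|\Sigma w\|_-^2\to\int\lambda B^2d\varpi.$$
By (i) and (2), $\limsup\ell^{-1/2}\|u-\Sigma w\|_-$ tends to zero as $\varepsilon\to0$ and $R\to\infty$. Since $\lambda$ is bounded below, $\int\lambda B^2d\varpi\to\int U^2\lambda^{-1}d\varpi$ in the same limit. This proves (ii). In the setting of (iii), $w\in\mathcal W$ for large $n$. ∎

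*Proof of Theorem 1.* Lemma 3(ii) with $u=g_0=f$ gives $\ell^{2s-1}f^T\Sigma^{-1}f\to\int\gamma[f]^2dA$. Polarize and use $\Omega_n\to\Omega$. ∎

*Proof of Theorem 2.* Write $\|u\|_*^2=u^T\Sigma^{-1}u$. We first treat the constant image $\mathbf 1$. Testing a measure of total mass one against a cutoff function equal to one on $\mathcal D$ shows, by (C4), that $v_0>0$. Also
$$\|\mathbf 1\|_*^{-2}=\min\{w^T\Sigma w:w^T\mathbf 1=1\}\ge v_0.$$
By continuity of $\Sigma_\eta$, there is a $\phi$ in the span of the $\phi_k$ with $\int\phi=1$ and $\iint\phi\,\Sigma_\eta\,\phi\le v_0+\varepsilon$. For $w=m^{-q}\phi$ we have $w^T\mathbf 1\to1$ and $\limsup w^T\Sigma w\le v_0+\varepsilon$. Since $\varepsilon$ is arbitrary, it follows that
$$\|\mathbf 1\|_*^2\to1/v_0,\qquad\limsup\|\mathbf 1-\Sigma w/v_0\|_*^2\le\varepsilon/v_0^2.\tag{6}$$
For $f\in\mathcal F$ we have $w^Tf=O(1)$ and $\|f\|_*=O(\ell^{1/2-s})$. Hence (6) gives $\mathbf 1^T\Sigma^{-1}f=o(\ell^{1/2-s})$.

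Use the coordinates $(\theta_{j1})_j$ and $(\theta_{jl}-\theta_{j1})_{j,\,l>1}$. Let $D_n=\sqrt n\operatorname{diag}(I,\ell^{1/2-s}I)$. In these coordinates, Theorem 1 and the preceding paragraph give
$$D_n^{-1}\mathcal I_nD_n^{-1}\to\operatorname{diag}(\Omega/v_0,\ Q).\tag{7}$$
The form $Q$ is positive definite on the second block, because a piecewise constant function without jumps on a connected domain is constant. Inverting (7) proves (i) and (iii).

For (ii), note that $\int\gamma[\beta_j]^2dA=\sum_{k<k'}g_{kk'}(\theta_{jk}-\theta_{jk'})^2$. The inequality $z^T\Omega z\ge z_j^2/(\Omega^{-1})_{jj}$ gives the upper bound on $V$. It is an equality when $z$ is parallel to the $j$th column of $\Omega^{-1}$, which can be arranged on all edges when the partitions coincide.

Setting the other images to zero gives the lower bound. If no edge area is shared, then $Q(\beta_\theta)\ge\Omega_{jj}\int\gamma[\beta_j]^2dA$ for all $\theta$, so that bound is attained. ∎

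*Proof of Theorem 3.* A Gaussian union bound gives $\max_{j,d}|\hat\beta_j(d)-\beta_j(d)|=O_P(\sqrt{\log N_D/n})$. By (C6), with probability tending to one, two voxels within distance $m^{-1}\log m$ are linked exactly when they share a region. By the interior cone property, every point in the closure of a region is within $C/m$ of one of its voxels. Since the region is connected, its voxels are joined by chains with steps $O(1/m)$. So Stage (I) succeeds, and we may replace the estimated regions by the true ones.

Then $M=\dim\mathcal W=O(J_n^2\log N_D)=o(n)$. The estimator does not depend on the basis, so take $W^T\Sigma W=I$. Let $P$ be the projection onto $\Sigma\mathcal W$ for the norm $\|\cdot\|_*$. The information $\mathcal I_W$ in the summaries $W^Ty_i$ satisfies
$$0\le\theta^T(\mathcal I_n-\mathcal I_W)\theta\le Cn\sum_j\|(I-P)\beta_{\theta,j}\|_*^2.$$
Apply Lemma 3(iii) to each region indicator and (6) to the constant image. By (7), the right side is $o(\theta^T\mathcal I_n\theta)$ uniformly in $\theta$.

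Let $\hat B$ have columns $\hat\beta_j$. Then $\operatorname{vec}(\sqrt nW^T\hat B\Omega_n^{1/2})=X\theta+Z$, where $Z$ is standard normal and $X^TX=\mathcal I_W$. Put $H=X\mathcal I_n^{-1/2}$, so that $H^TH\to I$. Put $\Xi=I_p\otimes\hat\Sigma_W^{-1}$.

The matrix $(n-p)\hat\Sigma_W$ is standard Wishart and independent of $\hat B$. Its extreme eigenvalues give $\|\Xi-I\|=O_P(\sqrt{M/n})$ (Davidson and Szarek, 2001). Now
$$\mathcal I_n^{-1/2}\hat{\mathcal I}_n\mathcal I_n^{-1/2}=H^T\Xi H,\qquad\mathcal I_n^{1/2}(\tilde\theta-\theta)=(H^T\Xi H)^{-1}H^T\Xi Z.$$
The first matrix tends to $I$ in probability. Given the residuals, the second expression is centered normal, with covariance tending to $I$.

Finally, given the residuals, $\tilde\theta$ is linear in $\hat B$ and unbiased. By the Gauss–Markov theorem, $\tilde\theta-\theta^*$ is conditionally uncorrelated with $\theta^*$. Its conditional covariance is thus the difference of the two covariances, which tends to zero after scaling by $\mathcal I_n^{1/2}$. ∎

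Theorem 4 needs two more lemmas. Fix an integer $K>\max(s,q)$. Let $\mathcal V$ consist of the odd $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int_0^\infty t^k\psi(t)\,dt=0$ for $1\le k\le K$. The first $K+1$ antiderivatives of such a $\psi$ have compact support. Put $B_\psi=\mathrm i\tau\hat\psi(\tau)$, which is real and even, and $N_x(\psi)=\int\lambda B_\psi^2\,d\varpi_0$.

**Lemma 4.** *For every $x\in\Gamma$,*
$$\min_{c_1,\dots,c_{k_s}}\int\Big(1+\sum_{k\ge1}c_k\tau^{-2k}\Big)^2\frac{d\varpi_0}{\lambda}=e_s\gamma(x)\ \le\ \sup_{\psi\in\mathcal V\setminus\{0\}}\frac{(\int_0^\infty\psi)^2}{N_x(\psi)}.$$
*In the setting of Theorem 4, the minimizing coefficients are continuous in $x$.*

*Proof.* Put $\alpha_k=(4k+1)\pi/(4s)\in(0,\pi/2)$. By (4), the Gram matrix of the functions $\tau^{-2k}$, $0\le k\le k_s$, is a diagonal rescaling of $1/\sin(\alpha_k+\alpha_{k'})$. It is therefore a rescaling of the Cauchy matrix $1/(\tan\alpha_k+\tan\alpha_{k'})$. The minimum is a ratio of Gram determinants, and Cauchy's formula gives
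$$\gamma\prod_{k\ge1}\Big(\frac{\tan\alpha_k-\tan\alpha_0}{\tan\alpha_k+\tan\alpha_0}\Big)^2=\gamma\prod_{k\ge1}\frac{\sin^2(\alpha_k-\alpha_0)}{\sin^2(\alpha_k+\alpha_0)}=e_s\gamma.$$
The Gram matrix is invertible and continuous in $x$, so the minimizer is continuous.

Evaluating the $(2k+1)$-fold antiderivative of $\psi$ at zero by Fourier inversion gives
$$\int B_\psi\tau^{-2k}d\varpi_0=\frac{(-1)^k}{(2k)!}\int_0^\infty t^{2k}\psi(t)\,dt,\qquad0\le k\le k_s.\tag{8}$$
The case $k=0$ shows that $\psi\mapsto\int_0^\infty\psi$ is bounded for $N_x^{1/2}$. By the Riesz theorem, there is a $U$ such that $\int_0^\infty\psi=\int B_\psi U\,d\varpi_0$ on $\mathcal V$ and $\int U^2\lambda^{-1}d\varpi_0$ equals the supremum. Extend $U$ evenly.

Take $\psi=\varphi^{(2K+1)}$ with $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$ even. This gives $\int\tau^{2K}U\hat\varphi\,d\tau=0$, which also holds for odd $\varphi$ by parity. So the tempered function $\tau^{2K}U$ has Fourier transform supported at zero, and is an even polynomial. Finiteness of $\int U^2\lambda^{-1}d\varpi_0$ forces $U=\sum_{k=0}^{k_s}c_k\tau^{-2k}$. Then (8) gives $c_0=1$, and the inequality follows. ∎

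Let $\rho$ be the signed distance to $\Gamma$, positive in $G$.

**Lemma 5.** *Let $w=\sum_k\chi_k(d)\psi_k(\rho(d)/\ell)$ be a finite sum, with $\psi_k\in\mathcal V$ and $\chi_k$ smooth and compactly supported in a tubular neighborhood of $\Gamma$ inside $\mathcal D$. Then*
$$\ell^{-1}\|w\|_+^2\to\int_\Gamma N_x\Big(\sum_k\chi_k(x)\psi_k\Big)dA.$$

*Proof.* Put $w_R=\sum_kT_{\Theta_RB_{\psi_k}}(\chi_k1_G)$. By Lemmas 1 and 2, $\ell^{-1}\|w_R\|_+^2$ has a limit, which tends to the claimed value as $R\to\infty$. It remains to bound $e=w-w_R$. We may do so for a single term.

On the support of $\chi$ we have $\rho(d-\ell z)=\rho(d)-\ell z\cdot\nabla\rho(d)+O(\ell^2|z|^2)$. Since the filter kernel is Schwartz, (5) gives, uniformly in $d$,
$$w_R=\chi\,\psi_R(\rho/\ell)+O(\ell),\qquad\text{where }\hat\psi_R=\Theta_R\hat\psi.$$
Therefore $\limsup\ell^{-1}\|e\|_N^2\le C\|\psi-\psi_R\|^2_{L^2}\le CR^{-2K}$.

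Split $\ell^{-2s}\|\mu_e\|^2_{H^{-s}}$ at $|\xi|=1/(R\ell)$. By the periodicity of $\hat\mu_e$ and Parseval's identity, the outer part is at most $CR^{2s}\|e\|_N^2$.

On the inner part $\hat w_R=0$. Both $w$ and $w_R$ are smooth at scale $\ell$, and $m\ell$ is a positive power of $1/\ell$. Poisson summation thus shows that $\hat\mu_e-\hat w$ is smaller there than every power of $\ell$. Integrating by parts $K$ times in the normal coordinate gives $\|w\|_{H^{-K}}\le C\ell^{K+1/2}$. So the inner part is at most
$$C\ell^{-2s}(R\ell)^{2s-2K}\ell^{2K+1}+o(\ell).$$
By (2), $\limsup\ell^{-1}\|e\|_+^2\le CR^{2s-2K}$, which tends to zero as $R\to\infty$. ∎

*Proof of Theorem 4.* For the lower bound, take $c_0,\dots,c_{k_s}\in C^\infty(\Gamma)$, extended constantly along normals. Let $g_k=(-1)^kc_k\rho^{2k}1_G/(2k)!$ near $\Gamma$, cut off smoothly away from $\Gamma$. Then Lemma 3 applies with $[f_k]=c_k$.

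Let $v$ be the $j$th column of $\Omega^{-1}$ divided by $(\Omega^{-1})_{jj}$, and consider $\beta=\vartheta v\sum_k\ell^{-2k}g_k$. The target is $\vartheta\int\omega c_0\,dA$. This submodel is a normal shift experiment with information
$$\{1+o(1)\}\,\frac{n\ell^{1-2s}}{(\Omega^{-1})_{jj}}\int\Big(\sum_kc_k\tau^{-2k}\Big)^2\frac{d\varpi}\lambda.$$
It lies in $\mathcal B_K$ for $|\vartheta|\le c\,\ell^{2k_s}$. This interval contains a diverging number of standard deviations, since $2k_s<s-1/2$. The minimax risk for $\vartheta$ is therefore asymptotic to the inverse information.

Let $c_0$ approach $\omega/\gamma$ uniformly, and let the other $c_k$ approach $\omega/\gamma$ times the minimizers of Lemma 4. The integral in the last display tends to $e_s\int\omega^2\gamma^{-1}dA$, and $\int\omega c_0\,dA$ tends to $\int\omega^2\gamma^{-1}dA$. This gives the lower bound.

For the upper bound, fix $\varepsilon>0$. By Lemma 4, continuity and compactness, there are a finite smooth partition of unity $\{\zeta_k\}$ on $\Gamma$ and functions $\psi_k\in\mathcal V$ such that
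$$\int_0^\infty\psi_k=1,\qquad N_x(\psi_k)\le\frac{1+\varepsilon}{e_s\gamma(x)}\quad\text{on the support of }\zeta_k.$$
Near $\Gamma$, let $\chi_k$ be $\omega\zeta_k$ divided by the Jacobian of the normal coordinates. With $w$ as in Lemma 5, put $T=\ell^{-1}\langle w,\hat\beta_j\rangle_N$. Lemma 5 and the convexity of $N_x$ give
$$\operatorname{Var}T=(\Omega_n^{-1})_{jj}\frac{\ell^{2s-2}}n\|w\|_+^2\le\{1+\varepsilon+o(1)\}\frac{\ell^{2s-1}}n\frac{(\Omega^{-1})_{jj}}{e_s}\int\frac{\omega^2}\gamma dA.$$

A Taylor expansion on each side of $\Gamma$ gives $\ell^{-1}\int w\beta_j=\int\omega[\beta_j]\,dA+O(\ell^K)$. Since $w$ vanishes near $\Gamma$, the product $w\beta_j$ is $C^K$, with $K$th derivatives $O(\ell^{-K})$. Poisson summation gives $\langle w,\beta_j\rangle_N-\int w\beta_j=O((m\ell)^{-K})$.

The bias is thus $O(\ell^K+\ell^{-1}(m\ell)^{-K})$, uniformly over $\mathcal B_K$. As $n$ is bounded by a power of $1/\ell$, the squared bias is $o(\ell^{2s-1}/n)$ for large $K$. ∎

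*Proof of Theorem 5.* (i) Put $f_t=1_{G_t}$. The GLS contrast is $\langle w,\hat\beta_j\rangle_N$, where $\langle w,f_t\rangle_N=1$ and $(\Lambda+L)w\in\operatorname{span}(\mathbf 1,f_t)$. Hence
$$\Lambda w\in\alpha f_t+E,\qquad E=\operatorname{span}(\mathbf 1)+\operatorname{range}(L),$$
for some scalar $\alpha$. Both $E$ and $\Lambda$ are independent of $t$. Rescale so that the smallest diagonal entry of $\Lambda$ is one. The conditional variance is $(\Omega_n^{-1})_{jj}n^{-1}\ell^{2s}\|w\|_+^2$. By Theorem 2, it suffices to prove
$$\langle w,f_t\rangle_N=o_P(\ell^{1/2})\|w\|_+.\tag{9}$$

Fix $R$ and put $F_{t,h}=T^h_{\Theta_R}f_t$, where $h\to0$ and $mh\to\infty$. The Fourier transform of a ball is $O(|\xi|^{-(q+1)/2})$. For large $n$, the spectrum of $F_{t,h}$ lies in one period of $\hat\mu_v$. Plancherel's identity in $t$ therefore gives $\int\langle v,F_{t,h}\rangle_N^2\,dt\le Ch^{q+1}\|v\|_N^2$ for every image $v$. Summing over an orthonormal basis, we obtain, for every subspace $E'$ independent of $t$,
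$$\|P_{E'}F_{t,h}\|_N^2=O_P(h^{q+1}\dim E').\tag{10}$$

Since $r\ell^q\to0$, we can choose $\ell\ll h\ll H\ll(r+1)^{-1/q}$. The linear map $\Pi v=T^H_{\Theta_R}v_m$ is a contraction for $\|\cdot\|_N$, by the sampling identity for band-limited functions. Lemma 1 and (3) give
$$\|\Pi f_t-F_{t,H}\|_N^2=O(1/m),\qquad H^{-1}\|F_{t,H}\|^2_N\to c^2>0.$$
Applying (10) to $\Pi E$, we get
$$\operatorname{dist}(f_t,E)\ge\operatorname{dist}(\Pi f_t,\Pi E)\ge\{c-o_P(1)\}H^{1/2}.$$
Consequently $|\alpha|=O_P(H^{-1/2})\|w\|_N$.

Let $E_h$ consist of the images that are constant on the cubes of a fixed grid of side $h$. Then $\dim E_h=O(h^{-q})$ and $\operatorname{dist}(f_t,E_h)\le Ch^{1/2}$. So $E'=\Lambda^{-1}(E+E_h)$ has dimension $o(\ell^{-q})$, and
$$\operatorname{dist}(w,E')=O_P\{(h/H)^{1/2}\}\|w\|_N=o_P(\|w\|_N).$$
By Lemma 1(i) and (10),
$$|\langle w,F_{t,\ell}\rangle_N|\le\operatorname{dist}(w,E')\|F_{t,\ell}\|_N+\|w\|_N\|P_{E'}F_{t,\ell}\|_N=o_P(\ell^{1/2})\|w\|_+.$$
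Finally, $|\langle w,f_t-F_{t,\ell}\rangle_N|\le\|w\|_+\|f_t-F_{t,\ell}\|_-$. The bound in Lemma 3(i) is uniform over translates, so letting $R\to\infty$ proves (9).

(ii) Place $\bar{\mathcal D}$ inside an open cube of integer side. Let $E$ consist of the trigonometric polynomials on the cube of degree at most $k$, with $k\asymp r^{1/q}$ and $\dim E\le r$. For $u\in H^s$, cut $u$ off smoothly between $\bar{\mathcal D}$ and the boundary of the cube. Let $u'$ be the tail of its Fourier series beyond degree $k$. The Cauchy–Schwarz inequality, applied within each class of frequencies that coincide on the grid, gives
$$\|u'\|_N\le C(k^{-s}+m^{-s})\|u\|_{H^s}.$$
Thus $w\perp E$ implies $\|\mu_w\|_{H^{-s}}\le C(k^{-s}+m^{-s})\|w\|_N$.

By (C4) and the min–max principle, the $(r+1)$th eigenvalue of the matrix $\Sigma_\eta$ is at most $C\{(k\ell)^{-2s}+(m\ell)^{-2s}\}$, which tends to zero. Hence $\Lambda+L\preceq\Sigma\preceq\{1+o(1)\}(\Lambda+L)$. The unbiased weights that minimize the working variance therefore have true variance within a factor $1+o(1)$ of the minimum. ∎
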